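# Approximately Minimal Loss in Opportunistic Spectrum Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user transmits in each slot on one of $m$ independent bursty Gilbert-Elliott channels. It sees only the state of that channel and does not know the transition probabilities. Efficient learning algorithms are known to reach nearly half of the optimal throughput, but such a guarantee allows every second packet to be lost where the optimal policy loses one in a million. We ask whether the loss itself, i.e., the shortfall from the peak rate, can be approximated. We give a polynomial-time learning algorithm whose expected loss over any horizon is at most $O(\log\log m)$ times that of the optimal policy with known statistics, plus a term independent of the horizon. In contrast, the balanced policy behind the throughput guarantee can be off by a factor $\Omega(m)$, and Whittle's relaxation has an unbounded gap. We replace the relaxation by an explicit product-form lower bound.**

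***Index Terms*—Approximate optimality, packet loss, online learning, opportunistic spectrum access, restless bandits.**

## I. Introduction

In the opportunistic spectrum access (OSA) problem studied here, each of $m$ channels alternates between a good and a bad state according to its own Markov chain. The user picks one channel per slot, observes it, and earns $r_k$ if the chosen channel $k$ is good. We scale the largest reward to one and call one minus the reward the *loss*. With equal rewards, the average loss is the fraction of packets that are dropped or collide with a primary user.

For known statistics, Guha, Munagala and Shi [1] obtain a $1/(2+\epsilon)$ fraction of the optimal throughput. Their policy stays on a channel while it is good, and avoids it for a fixed waiting time after it is seen bad. Tekin and Liu [2] learn a threshold variant, which also discards channels of small gain.

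Discarding a channel that is rarely needed costs little throughput, but it may multiply the loss. This suggests a question: can waiting times be chosen, and learned, so that the *loss* is approximately optimal?

The difficulty is that the optimal loss can be exponentially small in $m$. It is then determined by rare periods in which many channels are bad together. Overestimating the unavailability of each channel by a constant factor can change the answer exponentially.

We show that the answer is yes, up to a factor $O(\log\log m)$. Our contributions are:

1. an explicit quantity that determines the optimal loss rate within this factor;
2. a waiting-time policy that attains it;
3. a learning algorithm with the same factor, which explores only once, using a sample size computed from known quantities.

The factor does not depend on the rewards or the transition probabilities. The benchmark is the optimal policy, with no restriction on its form.

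Section II reviews earlier work and Section III states the model. Section IV examines the loss of Guha's policy. Section V develops the lower bound and Section VI the algorithm. Section VII counts the algorithm's probes, and Section VIII proves the main theorems. Sections IX and X contain a discussion and the conclusion.

## II. Related Work

Restless bandits and their LP relaxation were introduced by Whittle [3], and the general problem is PSPACE-hard [4]. For identical bursty channels the myopic policy is optimal [5], so it also minimizes loss. For heterogeneous channels, the guarantees of [1], [2] compare throughput with Whittle's LP. Ortner et al. [6] obtain sublinear regret against the optimal policy by planning in the joint state space, whose size is exponential in $m$. Wang et al. [7] call a planning oracle and inherit its approximation ratio for the reward.

Several minimization problems are related to ours. Witter and Hellerstein [8] minimize activation cost subject to a reward constraint, and prove hardness for general arms. Van Stee and La Poutré [9] minimize the completion time of a job on machines with Markovian availability. Closest in spirit is Markov paging [10], [11], where the fault rate of the best online policy is approximated within a constant. There the chain is fully observed, whereas our user risks a packet for each observation. We know of no earlier multiplicative guarantee on the loss for heterogeneous channels.

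We borrow three ideas. Waiting times that depend on a price come from [1]. Raising a price until constraints become tight is the dual ascent method, as in [12]. Paying for an inspection out of its successful outcomes goes back to Weitzman [13].

## III. Problem Formulation and Preliminaries

There are $m\ge2$ independent stationary two-state chains, indexed by integer times. Channel $k$ moves from bad to good with probability $\alpha_k>0$, and from good to bad with probability $\beta_k$. Let $\theta_k=\alpha_k+\beta_k$ and $\pi_k=\alpha_k/\theta_k$. As in [2], the channels are bursty, $\theta_k\le1$, and the user knows the rewards and a bound $0<\delta\le\min_k\beta_k$.

Let $r_k\in(0,1]$ and $d_k=1-r_k$. Playing channel $k$ incurs loss $d_k$ if it is good. Playing a bad channel is a *failure* and incurs loss 1, as does idling. Let $L_N(\gamma)$ be the expected total loss of policy $\gamma$ in slots $1,\dots,N$. Let $L_N^*$ be its minimum over all policies that know the transition probabilities.

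Given any history of observations, the channels are independent and each evolves from its last observed state. A channel last observed $s$ slots ago, in the bad state, is good with probability
$$v_k(s)=\pi_k\big(1-(1-\theta_k)^s\big)\le\alpha_ks.\tag{1}$$
If that observation was good, the channel is bad with probability
$$(1-\pi_k)\big(1-(1-\theta_k)^s\big).\tag{2}$$
Hence every play of $k$ fails with probability at least $\beta_k$, and $L_N^*\ge\delta N$.

The *age* $\sigma_k$ at the start of slot $t$ is $t$ minus the time of the last failure on $k$, or $\infty$ if there was none. A channel is *open* if its last observation was good, and *closed* otherwise. A *probe* is a play of a closed channel.

Each channel is assigned three *scales* $T_k,B_k,n_k\in\{1,2,4,\dots\}$ such that
$$\begin{aligned}&\theta_kT_k\ge\tfrac1{16},\quad\text{and }\theta_kT_k\le\tfrac14\text{ unless }T_k=1,\\&\beta_kB_k\ge\tfrac1{16},\quad\text{and }\beta_kB_k\le\tfrac14\text{ unless }B_k=1,\\&\tfrac12\le\pi_kn_k\le2.\end{aligned}\tag{3}$$
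Since $1-e^{-1/16}\ge1/17$, we have $v_k(T_k)\ge\pi_k/17$.

Put $l=\lceil\log_2m\rceil$, $M=800l$ and $D=4lM$. Let $\epsilon$ be the largest power of $1/2$ with $\epsilon(lD+2)\le1/2$. Then $1/\epsilon=O(\log^3m)$, so
$$J:=\min\{\log_2(1/\epsilon),\ \log_2(1/\delta)\}=O(\log\log m).$$
The letter $C$ denotes absolute constants.

## IV. The Loss of Guha's Policy

For a penalty $\nu$ per play, the gain of channel $k$ in [1] is
$$H_k(\nu)=\sup_{\tau\ge1}\frac{(r_k-\nu)v_k(\tau)-\nu\beta_k}{v_k(\tau)+\tau\beta_k}.$$
Guha's policy starts from $\nu=\sum_kr_k$ and divides $\nu$ by $1+\epsilon_2$ until it falls below $\sum_kH_k(\nu)$. It never plays a channel of zero gain. The threshold policy of [2] also treats gains below $\epsilon_1$ as zero.

*Proposition 1:* Let $m\ge8$ and $\epsilon_1,\epsilon_2\le1/m$. There are instances with equal rewards on which both policies have more than $m/8$ times the optimal loss rate. On the same family, the ratio of the optimal loss rate to the loss rate of Whittle's LP is unbounded.

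*Proof:* Take $m-1$ slow channels with $\alpha=\beta=x$, and let $x\to0$. Add a backup channel with $\beta=q:=3/(m-1)$ and $\alpha=1-2q$.

With waiting time $\lceil x^{-1/2}\rceil$, the reward rate and the rate of play of a slow channel both tend to $1/2$. So for small $x$ and $\nu\le1-2/(m-1)$, each slow channel has gain above $1/m$, and these gains sum to more than $\nu$. The final penalty is therefore at least $(1-\frac2{m-1})/(1+\frac1m)\ge1-q$. At this penalty the backup has zero gain, because $v(\tau)\le1-q$. Both policies thus lose at least $2^{1-m}$ per slot.

Another policy scans the slow channels every $\lceil x^{-1/2}\rceil$ slots. It then uses one that was good, or the backup if none was. Its loss rate tends to $2^{1-m}q/(1-q)$, and $(1-q)/q=(m-4)/3>m/8$.

No policy loses less than $2^{1-m}q/(1-q)$, the probability that all channels are bad. The LP, however, can spend its whole budget of plays on the slow channels, and its loss tends to zero. ∎

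## V. Schedules of Waiting Times

In place of one penalty we use a range of *levels* $\lambda\in[0,1)$. A level represents the loss per slot that the user currently faces. At higher levels more channels are worth trying, and they are tried sooner.

*Definition 1:* A *schedule* gives each channel a waiting time $\tau_k(\lambda)$, equal to $\infty$ for $\lambda<d_k$. The interval $[d_k,1)$ is divided into consecutive nonempty intervals $[\cdot,\cdot)$, called *stages*, on which $\tau_k$ takes in turn the values
$$\infty,\ T_k,\ T_k/2,\ \dots,\ \max\{1,\epsilon T_k\}.$$
The sequence may be cut short by reaching level 1. The stages with the first and last of these values are *initial* and *final*. The others, at most $J$ in number, are *middle* stages. Let $c_k>d_k$ be the right end of the initial stage.

Define the window $w_k(\lambda)$ to be $\infty$ for $\lambda<c_k$, $2\tau_k(\lambda)$ in a middle stage, and 1 in the final stage. Let $U^k_\lambda(t)$ be the event that channel $k$ is bad in at least one of the $w_k(\lambda)$ slots ending at $t$. For an infinite window this is the sure event. Put
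$$U_\lambda(t)=\bigcap_kU_\lambda^k(t),\qquad \mu_S(t)=\int_S I(U_\lambda(t))\,d\lambda,\qquad\mu(t)=\mu_{[0,1)}(t).$$
We call $\mu(t)$ the *charge* of slot $t$. It depends on the channel states but not on the policy. Its mean is
$$\Psi=\int_0^1\prod_{k=1}^m\Big(1-\pi_k(1-\beta_k)^{w_k(\lambda)-1}\Big)\,d\lambda.\tag{4}$$

Let $R^k_\lambda(s)$ be the probability of $U^k_\lambda(s)$ given that $k$ is bad at time 0. With $w=w_k(\lambda)$,
$$R^k_\lambda(s)=\begin{cases}1,&s<w,\\1-v_k(s-w+1)(1-\beta_k)^{w-1},&s\ge w.\end{cases}\tag{5}$$
This is non-increasing in $s$. By (1) and (2), starting from the good state makes later good states no less likely. Hence
$$P\big(U^k_\lambda(t+s-1)\mid\text{all states before }t\big)\le R^k_\lambda(s).\tag{6}$$
Write $Q_\lambda(s)=\prod_kR^k_\lambda(s)$ and $W_\lambda(H)=\sum_{s=1}^HQ_\lambda(s)$.

*Definition 2:* For the initial stage of channel $k$ let $(p,H)=(\pi_k,B_k)$. For a middle stage with waiting time $\tau$ let $(p,H)=(\alpha_k\tau,\tau)$. The *value* of such a stage $S$ is $p\int_SW_\lambda(H)\,d\lambda$. A schedule is *calibrated* if every non-final stage has value at most 8, and at least $1/4$ if it ends below level 1.

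The value measures how much charge one probe can expect to collect. We first show that the upper limit on values makes $\Psi$ a lower bound on the loss, up to a factor $C(1+J)$.

A policy may move among reliable channels many times without failing. The next lemma handles this with a second receiver, which exists only in the analysis.

*Lemma 1:* Let $\gamma$ be a deterministic policy that never idles, and let $L=L_N(\gamma)$. We can add a second receiver that does not influence $\gamma$, and divide slots $1,\dots,N$ into phases, using only the past observations of the two receivers, so that:

(i) In all slots of a phase other than the last, the second receiver observes one channel $k$, chosen at the start of the phase, and finds it good. The number of these slots times $d_k$ is at most $1/8$.

(ii) The expected number of phases is at most $20L+2$. The expected number of bad observations by the two receivers is at most $6L+1$.

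*Proof:* Let $u(t)$ be the choice of $\gamma$, and $e_t$ its expected loss in slot $t$ given its own observations. Then $e_t\ge h_{u(t)}$, where
$$h_k=1-(1-\beta_k)(1-d_k)\ge\max\{\beta_k,d_k\}.$$
Call a channel *marked* if its latest observation by either receiver was bad.

At the start $t_0$ of a phase, compute the values $u(t),e_t$ that will occur if $\gamma$ has no further failure. Let $t_1$ be the first $t\ge t_0$ such that

- (a) $e_{t_0}+\dots+e_t>1/8$, or
- (b) $u(t)$ is marked at $t_0$, or
- (c) $t=N$.

If $t_1>t_0$, let $k$ minimize $h_k$ among $u(t_0),\dots,u(t_1-1)$. The second receiver observes $k$ in the slots of the phase before $t_1$. The phase ends with the first bad observation by either receiver, or with slot $t_1$. Since $(t_1-t_0)h_k\le1/8$, (i) holds.

Channel $k$ is unmarked, and $\gamma$ has no more recent observation of it than the two receivers together. By (1) and (2), the probability that $k$ is bad at $t_0$ is at most the failure probability that $\gamma$ assigns to its first planned play of $k$. This is at most $1/8$. The second receiver therefore sees a bad state in the phase with probability at most $1/8+(t_1-t_0)\beta_k\le1/4$.

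Let $n$ and $F$ be the expected numbers of phases and bad observations. We have shown $F\le L+n/4$. In expectation, at most $F$ phases end with a bad observation. Of the others, at most $8L$ end by (a), since $E\sum_te_t=L$. At most $F$ end by (b), since each removes a mark. At most one ends by (c). Hence
$$n\le2F+8L+1\le10L+n/2+1,$$
and (ii) follows. ∎

*Lemma 2:* Every calibrated schedule satisfies $N\Psi\le C(1+J)(L_N^*+1)$ for all $N$.

*Proof:* Some optimal policy is deterministic and never idles. Apply Lemma 1 to it. We bound $N\Psi=E\sum_{t\le N}\mu(t)$.

The last slot of a phase has charge at most 1. In any other slot the monitored channel $k$ is good, so its final stage carries no charge, and
$$\mu(t)\le d_k+\sum_{S\text{ a non-final stage of }k}\mu_S(t).$$
The terms $d_k$ total at most $1/8$ per phase. We bound the other terms in three cases. A maximal run of good slots is *discovered* when either receiver first observes it.

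*Case 1: $S$ is a middle stage with waiting time $\tau$.* Call a discovery *early* if the run has so far lasted fewer than $2\tau$ slots. A monitored slot with $\mu_S>0$ is among the $2\tau-1$ slots that begin with an early discovery. We have $R^k_\lambda(s)=1$ for $s<2\tau$. By independence and (6) for the other channels, the expected sum of $\mu_S$ over these slots is at most
$$\int_SW_\lambda(2\tau)\,d\lambda\le2\int_SW_\lambda(\tau)\,d\lambda\le16/p.$$

Suppose $k$ is observed at $t$, and was previously observed at $t'$, possibly $-\infty$. An early discovery requires a bad slot in $[\max\{t',t-2\tau+1\},\,t-1]$. Given the observations and the first such slot, $k$ is good at $t$ with probability at most $v_k(2\tau)\le2p\le1/2$. So an early discovery is at most $4p$ times as likely as a bad observation. In expectation, $S$ contributes at most 64 per bad observation of $k$.

*Case 2: $S$ is initial and $\pi_k\le1/2$.* By (6) and (3), the expected sum of $\mu_S$ from a discovery to the end of the run is at most
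$$\int_S\sum_{s\ge1}(1-\beta_k)^{s-1}Q_\lambda(s)\,d\lambda\le17\int_SW_\lambda(B_k)\,d\lambda\le\frac{136}{\pi_k}.\tag{7}$$
The first inequality splits the sum into blocks of length $B_k$.

A discovery requires a bad slot at or after the previous observation, if there was one. Conditioning on the first such slot shows that a discovery is at most $2\pi_k$ times as likely as a bad observation. By stationarity the same holds at the first observation. So $S$ contributes at most 272 per bad observation of $k$.

*Case 3: $S$ is initial and $\pi_k>1/2$.* Apply (7) from the start of each phase that monitors $k$. The contribution is at most 272 per phase.

Altogether,
$$N\Psi\le274(20L_N^*+2)+(272+64J)(6L_N^*+1).\qquad∎$$

Figure 1 builds a schedule from estimates $\hat\alpha_k,\hat\beta_k$. Hats denote quantities computed from them.

> 1. Let $T_k$ and $B_k$ be the largest powers of two with $\hat\theta_kT_k\le1/5$ and $\hat\beta_kB_k\le1/5$, raised to 1 if necessary. Let $\log_2n_k$ be the integer nearest to $\log_2(1/\hat\pi_k)$.
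> 2. Raise $\lambda$ from 0 to 1. Channel $k$ begins its initial stage at $d_k$.
> 3. A channel in a non-final stage increases a counter, per unit of $\lambda$, at rate $\hat p\,\big(\hat Q_\lambda(1)+\sum_{i=1}^{\log_2H}2^{i-1}\hat Q_\lambda(2^i)\big)$.
> 4. When its counter reaches 1, the channel resets it to 0 and begins its next stage.

Fig. 1. Construction of the schedule

*Lemma 3:* Let $\eta=\delta/(8m)$. Suppose every estimate is within a factor $e^\eta$ of the truth and $\hat\alpha_k+\hat\beta_k\le1$. Then Figure 1 produces scales satisfying (3) and a calibrated schedule. It uses $O(m^2(1+J)\log(2/\delta))$ operations, counting a power as one operation.

*Proof:* The estimates $\hat\theta_k$ and $\hat\pi_k$ are accurate to factors $e^\eta$ and $e^{2\eta}$, and $\eta\le1/16$. This gives (3) and $\hat p/p\in[1/2,2]$.

The derivative of $(1-x)^s$ with respect to $\ln x$ has magnitude at most 1 on $(0,1]$. By (5), $|\hat R^k_\lambda-R^k_\lambda|\le4\eta$. Also $R^k_\lambda\ge1-\pi_k\ge\delta$. Each factor of $\hat Q_\lambda$ thus has relative error at most $1/(2m)$, and $\hat Q_\lambda/Q_\lambda\in[1/2,2]$.

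By monotonicity, the bracket in step 3 lies between $\hat W_\lambda(H)/2$ and $\hat W_\lambda(H)$. So the value of a stage lies between $1/4$ and 8 times its counter.

The rates change at no more than $m(J+2)$ levels. Since $H\le1/\delta$, each update takes $O(m\log(2/\delta))$ operations. ∎

## VI. The Adaptive Ascent Algorithm (AAA)

The policy finds the lowest level at which some channel is available, and plays that channel. The schedule has no waiting time below $\epsilon T_k$, which is what keeps $J$ small. A separate rule deals with channels that failed more recently than that.

Channels with the same $n_k$ form a *class*. Order each class by increasing $T_k$, breaking ties by label. Channel $k$ is

- *recent* if $\sigma_k<\epsilon T_k$;
- *deep* if it is recent and at least $n_kD$ recent channels precede it in its class;
- *overdue* if it is deep and $\sigma_k\ge T_k/(2m)$.

> In slot $t$:
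> 1. An open channel has index $d_k$. A closed channel has as index the least $\lambda$ at which $\tau_k(\lambda)$ is finite and at most $\sigma_k$, or 1 if there is none. Let $\Lambda_t$ be the smallest index.
> 2. If an overdue channel has $c_k<\Lambda_t$, play one such channel. This is a *guard probe*.
> 3. Otherwise play the channel of index $\Lambda_t$ with the smallest label. If it is closed, this is a *regular probe*.

Fig. 2. The level policy

A channel played in step 2 is indeed closed, since an open channel has $\Lambda_t\le d_k<c_k$. A slot takes $O(m(1+J))$ operations. With equal rewards, the policy stays on a channel until it fails.

> 1. Let $n_0=\lceil12\eta^{-2}\ln(4m/\delta)\rceil$.
> 2. Play each channel in turn continuously. After its first transition from good to bad, record $n_0$ bad runs and $n_0$ good runs. Stop at the failure that ends the last good run.
> 3. Let $\hat\alpha_k$ and $\hat\beta_k$ be the reciprocals of the mean bad and good run lengths. Raise $\hat\beta_k$ to $\delta$ if it is smaller. If $\hat\alpha_k+\hat\beta_k>1$, divide both by their sum.
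> 4. Build the schedule by Figure 1, and follow Figure 2 from then on.

Fig. 3. The Adaptive Ascent Algorithm

## VII. Number of Probes of the Level Policy

In this section the schedule is calibrated. The level policy runs in slots $1,\dots,N$, and starts with all channels closed and arbitrary ages. Let $V_r$ and $V_g$ be the expected numbers of regular and guard probes. Write $j\prec k$ if $(c_j,j)$ is lexicographically smaller than $(c_k,k)$.

*Lemma 4:* (i) If $k$ is probed at $t$, then $c_k\le\Lambda_t\le d_j$ for every open $j$. Hence channels that are open at the same time have disjoint intervals $[d_j,c_j)$.

(ii) If $c_j<\Lambda_t$, or if some $k\succ j$ is probed at $t$, then $j$ is closed and $\sigma_j<T_j$.

*Proof:* A closed channel has index at least $c_k$, with equality if $\sigma_k\ge T_k$. An open channel has index $d_k<c_k$. This gives (i), and also (ii) when $c_j<\Lambda_t$.

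In the remaining case $c_j=c_k=\Lambda_t$ and $j<k$. The probe is then regular, so the tie-breaking rule forces the index of $j$ to exceed $c_j$. ∎

The next lemma shows that when the policy is at a high level, the lower levels are likely to carry charge.

*Lemma 5:* Condition on a history after which slot $t$ is not a guard probe, and let $\lambda<\Lambda_t$. Then $P(U_\lambda(t))\ge1/2$. Moreover, for every $k$ and $s\ge1$,
$$\prod_{j\ne k}P\big(U^j_\lambda(t+s-1)\big)\ge\tfrac12Q_\lambda(2s-1).$$

*Proof:* Only channels with $c_j\le\lambda$ matter. Such a channel is closed, is not overdue, and has $\sigma_j<\tau_j(\lambda)$. Its factor equals $R^j_\lambda(\sigma_j+s-1)$.

Suppose $j$ is in a middle stage. The factor is 1 unless $\sigma_j+s-1\ge2\tau_j(\lambda)$, and in that case $\sigma_j\le s$. So it is always at least $R^j_\lambda(2s-1)$, and it equals 1 when $s=1$.

Suppose $j$ is in its final stage. Then it is recent. Requiring it to be bad at $t$ shows that its factor is at least $(1-v_j(\sigma_j))R^j_\lambda(s-1)$.

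It therefore suffices to show that $\sum_jv_j(\sigma_j)\le1/2$ over the recent channels that are not overdue. These have $T_j>1$, so (1) and (3) give $v_j(\sigma_j)\le\sigma_j/(2n_jT_j)$. The deep ones contribute at most $1/(4m)$ each. The rest contribute at most
$$\sum_{n\in\{1,2,4,\dots\}}\min\{nD,m\}\frac{\epsilon}{2n}\le\frac\epsilon2(lD+2)\le\frac14.\qquad∎$$

*Lemma 6:* Let $Z$ be the expected sum of $d_k$ over all plays of open channels. Then $V_r+Z\le C(N\Psi+m/\delta)$.

*Proof:* From any initial ages, $E\mu(t)\le\int_0^1Q_\lambda(t)\,d\lambda$. By (5),
$$\sum_{s\ge1}\big(R^k_\lambda(s)-R^k_\lambda(\infty)\big)\le2T_k+1/\theta_k\le3/\delta.$$
Hence
$$E\sum_{t\le N}\mu(t)\le N\Psi+3m/\delta.\tag{8}$$

By Lemma 5, a slot without a guard probe has conditional expected charge at least $\Lambda_t/2$. So twice (8) bounds $Z$ plus the expected number of regular probes with $\Lambda_t=1$.

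Now consider a regular probe of $k$ with $\Lambda_t<1$. A non-final stage $S$ of $k$ ends at $\Lambda_t$. Let $(p,H)$ be its parameters. If the probe succeeds, credit it with the sum of $\mu_S$ from $t$ to the end of the good run.

If $S$ is initial, then $\sigma_k\ge T_k$. If $S$ is a middle stage with waiting time $\tau$, then $\tau/2\le\sigma_k<\tau$, so $v_k(\sigma_k)\ge\alpha_k\tau/4$. In both cases the probe succeeds with probability at least $p/17$, and $U^k_\lambda(t+s-1)$ holds for all $\lambda\in S$ and $s\le H$. By (3), a successful probe finds a run with at least $H$ slots left with probability at least $3/4$. By independence and Lemma 5, the expected credit is at least
$$\frac p{17}\cdot\frac34\cdot\frac12\int_S\sum_{s=1}^HQ_\lambda(2s-1)\,d\lambda\ \ge\ \frac{3p}{272}\int_SW_\lambda(H)\,d\lambda\ \ge\ \frac1{400}.$$

No charge is credited twice. If two probes draw credit from the same slot, then the channel $j$ of the earlier probe is open at the time of the later one. By Lemma 4(i) the later stage lies below $d_j$, whereas the earlier stage lies in $[d_j,1)$.

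The expected credit from slots after $N$ is at most $m/\delta$. The claim now follows from (8). ∎

It remains to count guard probes. Channels with the same pair $(n_k,T_k)=(n,T)$ form a *cell*. A cell is *crowded* if at least $2nM$ of its channels are recent. Lemma 9 in the Appendix shows that this is rare.

*Lemma 7:* $V_g\le5V_r+Cm^3$.

*Proof:* Let $V=V_r+V_g$. Each probe accounts for at most one failure, either its own or the one that later closes the channel. Every failure arises in this way. Consider the potential
$$\Gamma=\sum_{k\text{ deep}}\min\{1,\,2m\sigma_k/T_k\}\in[0,m].$$
We update it after each slot in two steps. First the age of a channel that has just failed is set to zero. Then all ages increase by one.

*Failures.* A failure adds at most one recent channel, whose own term is zero. At most one other channel becomes deep as a result, so $\Gamma$ rises by at most 1. A guard probe that fails at once leaves the recent channels unchanged and lowers $\Gamma$ by 1. This has probability at least $3/4$, by (1) and (3). The expected total change from failures is thus at most $V_r-V_g/2$.

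*Aging.* Aging makes no channel deep. Consider a class that still has a deep channel afterwards. Let $T^\circ$ be the least $T_k$ among its deep channels, and let $j$ be its first recent channel. The class raises $\Gamma$ by at most $2m^2/T^\circ$.

If $T^\circ\ge m^2T_j$, this is at most $2/T_j$. A channel is recent for at most $\epsilon T_j$ slots after each failure and after the start. So these increases total at most $2\epsilon(V+m)$ in expectation.

Otherwise the first $nD$ recent channels of the class have scales in $[T_j,T^\circ]$, which contains at most $2l$ powers of two. Since $D=4lM$, some cell of the class with $T\le T^\circ$ is crowded, and the increase is at most $2m^2/T$. By Lemma 9, these increases total at most $6m^3+V/8$ in expectation.

Therefore
$$0\le m+V_r-V_g/2+2\epsilon(V+m)+6m^3+V/8.$$
The claim follows because $\epsilon\le1/16$. ∎

## VIII. Performance of AAA

We begin with the level policy. When the statistics are known, Lemma 3 supplies a calibrated schedule directly.

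*Theorem 1:* For every calibrated schedule, every start with all channels closed, and every $N$, the expected loss of the level policy is at most
$$C\big(N\Psi+m^3+m/\delta\big),$$
and hence at most
$$C(1+J)L_N^*+C(m^3+m/\delta).$$
In particular, every limit point of $L_N^*/N$ lies between $\Psi/(C(1+J))$ and $C\Psi$.

*Proof:* A probe costs at most 1, and so does the failure that later closes its channel. All other loss is counted in $Z$. The expected loss is thus at most $2(V_r+V_g)+Z$. Lemmas 6 and 7 give the first bound, and Lemma 2 gives the rest. ∎

*Theorem 2:* For every $N$,
$$L_N(\mathrm{AAA})\le C(1+J)\,L_N^*+C\,\frac{m^2}{\delta^2}\ln\frac{4m}\delta\,\sum_{k=1}^m\Big(\frac1{\alpha_k}+\frac1{\beta_k}\Big).$$
Thus the infinite horizon average loss of AAA is within a factor $O(\log\log m)$ of the optimum. The algorithm needs $O(m^2(1+J)\log(2/\delta))$ operations once, and $O(m(1+J))$ per slot.

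*Proof:* The expected duration of exploration is at most $(n_0+2)\sum_k(1/\alpha_k+1/\beta_k)$, and this bounds its loss.

The recorded run lengths are independent and geometric. By Lemma 8 with $y=\eta/2$, all $2m$ raw estimates are within a factor $e^{\eta/2}$ of the truth with probability at least $1-\delta$. Raising $\hat\beta_k$ to $\delta$ does not increase its error. Normalizing costs at most another factor $e^{\eta/2}$, since $\theta_k\le1$.

On this event Lemma 3 applies. Exploration leaves every channel closed, so Theorem 1 bounds the remaining loss conditionally on the exploration history. Its additive term is absorbed by the one stated here. The complementary event contributes at most $\delta N\le L_N^*$.

The operation counts hold on both events, because $\hat\beta_k\ge\delta/2$ always. ∎

## IX. Discussion

First, the theorems cover related objectives. Setting all rewards to one gives the collision rate. Replacing $r_k$ by $\min\{r_k,r\}/r$ gives the shortfall from a target rate $r$. Deleting the channels with $r_k<r$ and equalizing the others gives the outage probability at rate $r$.

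Second, AAA stops exploring. The algorithm of [2] aims to reproduce exact waiting times, so it explores indefinitely, at a rate that depends on an unknown gap. Here any calibrated schedule suffices, and the bound $L_N^*\ge\delta N$ absorbs the chance of poor estimates. Our guarantee is accordingly in expectation.

Third, the constants are large and we have not optimized them. The result is informative when the optimal loss is small. When the loss is close to one, the throughput guarantee of [1], [2] is the stronger statement.

Finally, we do not know whether a constant factor can be achieved in polynomial time. The factor $J$ enters only in Case 1 of Lemma 2, where one observation may collect charge from every middle stage. Our proofs also rely on burstiness, through the monotonicity of (1) and (2).

## X. Conclusion

We asked whether waiting-time policies can be approximately optimal for the loss. One balanced penalty does not suffice, and Whittle's relaxation cannot certify any factor. Waiting times that depend on the current level of loss come within $O(\log\log m)$ of the optimal policy on all bursty channels. They can be computed in polynomial time and learned in a single exploration phase.

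## Appendix

The first lemma is the large deviation bound used for the estimates.

*Lemma 8:* ([14]) Let $\bar X$ be the mean of $n_0$ independent geometric variables on $\{1,2,\dots\}$ with parameter $p$. Then $P(p\bar X\ge z)$ for $z\ge1$, and $P(p\bar X\le z)$ for $0<z\le1$, are at most $e^{-n_0(z-1-\ln z)}$. In particular, for $0\le y\le1$,
$$P\big(|\ln(p\bar X)|\ge y\big)\le2e^{-n_0y^2/3}.$$

The second bounds the time for which cells are crowded.

*Lemma 9:* In the setting of Section VII, with $V=V_r+V_g$,
$$E\sum_{\text{cells }(n,T)}\ \sum_{t=1}^{N+1}\frac{I(\text{the cell is crowded at }t)}T\le3m+\frac V{16m^2}.$$

*Proof:* Fix a cell that can be crowded, so that $T>1$. Let $A$ consist of its first $nM$ channels in the order $\prec$. Call a slot *blocked* if at its start every channel of $A$ is closed and has age below $T$.

We claim that if the cell is crowded at $t>T$, then some slot in $(t-T,t)$ is blocked. Choose three recent channels of the cell outside $A$. Each failed in this interval. If one of them was probed in it, the slot of that probe is blocked, by Lemma 4(ii).

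Otherwise all three were open at the start of the interval. By Lemma 4(i), their nonempty intervals $[d_k,c_k)$ are disjoint. All three have $c_k\ge\max_{j\in A}c_j$, so the highest interval has $d_k>\max_{j\in A}c_j$. That channel was played while open, at level $d_k$. By Lemma 4(ii) that slot is blocked, which proves the claim.

Now divide time into blocks $K_i=(iT,(i+1)T]$, $i\ge0$. Let $i\ge3$ and $K=K_{i-2}\cup K_{i-1}\cup K_i$. By the claim, if the cell is crowded at a time $t\le N+1$ in $K_i$, then every channel of $A$ has a failure in $K$, no later than slot $N$.

Let $s\le N$ be the time of the first failure on $A$ in $K_{i-3}\cup K$, and condition on the history through $s$. Each of the other $nM-1$ channels of $A$ must still fail in $K$ after $s$. None has been seen bad since the start of $K_{i-3}$. So each is good in the first slot of $K$ after $s$ with probability at least $v_k(T)\ge1/(34n)$. It then stays good to the end of $K$ with probability at least $1-3T\beta_k\ge1/4$. By independence, the probability that all of them fail is at most
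$$\Big(1-\frac1{136n}\Big)^{nM-1}\le e^{-(M-1)/136}\le\frac1{64m^2}.$$

The probability of crowding in $K_i$ is therefore at most $1/(64m^2)$ times the expected number of failures on $A$ in $K_{i-3}\cup K$ up to slot $N$. Each failure is counted for at most four values of $i$, and the expected total number of failures is at most $V$. A block contributes at most 1 to the sum for its cell, so the first three blocks of all cells contribute at most $3m$. ∎
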